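# The Sample Complexity of Block Distributions: Beyond the Entropy Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner observes an unknown stationary source and must estimate, in total variation, the joint distribution of $k$ consecutive symbols, where $k$ grows with the sample size. Marton and Shields showed that, for a weak Bernoulli source of entropy rate $H$, the empirical distribution needs about $2^{kH}$ samples. In this work we determine the sample size exponent when the estimator is unrestricted. It is the rate of mutual information between a block and its surroundings, which can be much smaller than $H$. In particular, the $k$-block distributions of all weak Bernoulli sources can be learned from one path of length $N$ if and only if $k=O(\log N)$. The results extend to random fields in every dimension.

## 1. Introduction

A generative model of text, audio or images has to reproduce the joint distribution of many dependent symbols. The number of possible blocks is exponential in their size, so it matters which property of the source determines the amount of training data that is needed.

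In information theory this is the training sequence problem [1, Section III.2]: given $N$ symbols of an unknown source, how large may $k$ be if the distribution of $k$-blocks is to be estimated consistently? Ornstein and Weiss [2] studied it in the $\bar d$-distance, which tolerates errors in a small fraction of each block. Marton and Shields [3] studied it in total variation. They proved that the empirical distribution of a weak Bernoulli source has its threshold at $k=(\log N)/H$. Steif [4] extended the positive part to random fields with an exponential mixing rate.

Later works give $\bar d$-rates under quantitative assumptions on the memory [5], or treat the empirical entropy of growing blocks [6, 7]. The total variation threshold, however, concerns one particular estimator. To our knowledge, it has remained open whether another estimator can pass it on the same class of sources, and where the true threshold lies.

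In this work we answer both questions. Our starting point is a counting idea that Pereg [8] proposed for supervised learning. By the asymptotic equipartition property (AEP), the typical set splits into classes whose size is given by a conditional entropy. The sample size should match the number of classes, which is given by a mutual information. We apply this idea to a block and its surroundings, and make it rigorous by replacing the number of classes with the dimension of a linear space. For weak Bernoulli sources, this lowers the sufficient sample size from $2^{k(H+\epsilon)}$ to $2^{\epsilon k}$, for every $\epsilon>0$. We also prove matching lower bounds for all estimators.

## 2. Background

A *source* $P$ is the law of a stationary field $(X_t)_{t\in\mathbb Z^d}$ over a finite alphabet $\mathcal A$ of size $a\ge2$. Let $\Lambda_k=\{0,\dots,k-1\}^d$, and let $P_k$ be the law of the block $X_{\Lambda_k}$. Logarithms are in base 2. We write $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$ for total variation and $|\cdot|_2$ for the Euclidean norm. The entropy rate is $H(P)=\lim_k k^{-d}H(X_{\Lambda_k})$.

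**Theorem 1 (AEP [9, 10]).** Let $P$ be ergodic and $\epsilon>0$. With probability tending to one as $k\to\infty$,
$$2^{-k^d(H(P)+\epsilon)}\le P_k(X_{\Lambda_k})\le 2^{-k^d(H(P)-\epsilon)}.$$

In particular, sets of at most $2^{k^d(H(P)-2\epsilon)}$ blocks have uniformly vanishing probability.

For random elements $U,V$, put $\beta(U;V)=\|P_{UV}-P_U\times P_V\|$. A source with $d=1$ is *weak Bernoulli* if
$$\beta(g):=\beta(X_{\le0};X_{>g})\to0\qquad(g\to\infty).$$
A source in any dimension is *quite weak Bernoulli* [11] if, for every $\epsilon\in(0,1)$,
$$\beta_n(\epsilon):=\beta\big(X_{[-(1-\epsilon)n,(1-\epsilon)n]^d};\,X_{\mathbb Z^d\setminus[-n,n]^d}\big)\to0\qquad(n\to\infty).$$

Suppose that $X_{\Lambda_n}$ is observed, and put $N=n^d$. The empirical distribution $\bar P$ records the frequencies of the blocks $X_{t+\Lambda_k}$, $t\in\Lambda_{n-k+1}$. The following theorem is stated for comparison only.

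**Theorem 2 (entropy threshold [3, 4]).** Let $P$ be weak Bernoulli, or quite weak Bernoulli with each $\beta_n(\epsilon)$ exponentially small in $n$. If $k^d\le(\log N)/(H(P)+\eta)$ for some $\eta>0$, then $\|\bar P-P_k\|\to0$ almost surely.

The constant cannot be improved for $\bar P$. Its support has at most $N$ elements, so by Theorem 1 it misses almost all of the probability when $N\le2^{k^d(H(P)-\eta)}$. A better estimator must assign the right probabilities to blocks that it has never seen.

## 3. Typical Subspaces and Sample Complexity

We consider two kinds of training data:

- *Independent examples:* $N$ independent blocks with law $P_k$.
- *A single realization:* the array $X_{\Lambda_n}$, with $N=n^d$.

In both cases $k=k(N)\to\infty$. An estimator $\hat P$ is *consistent* for $P$ if $\|\hat P-P_k\|\to0$ in probability. The sequence $k(N)$ is *learnable* for a class of sources if one estimator is consistent for every source in the class. As in Theorem 2, the source is fixed while $N$ grows.

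Define the *bilateral information rate* by
$$I(P)=\lim_{k\to\infty}\frac1{k^d}\,I\big(X_{\Lambda_k};X_{\mathbb Z^d\setminus\Lambda_k}\big).\tag{1}$$
The limit exists because, on disjoint sets, $H(X_\Lambda)$ is subadditive and $H(X_\Lambda\mid X_{\Lambda^c})$ is superadditive. Clearly $0\le I(P)\le H(P)$. Entropies conditioned on the surroundings appear in [12, 13].

The counting idea of [8] suggests why (1) is relevant. There are about $2^{H(X_\Lambda)}$ typical blocks, and about $2^{H(X_\Lambda\mid X_{\Lambda^c})}$ of them fit any given surroundings. This leaves about $2^{k^dI(P)}$ classes. The count is only a heuristic: the classes can overlap, and the learner knows neither the classes nor the probabilities within them. Our first result is a rigorous substitute. It concerns the unit vector $\sqrt{P_k}\in\mathbb R^{\mathcal A^{\Lambda_k}}$.

**Theorem 3 (typical subspaces).** There are linear subspaces $V_{i,k}\subseteq\mathbb R^{\mathcal A^{\Lambda_k}}$, $i,k\ge1$, depending only on $\mathcal A$ and $d$, with the following property. For every ergodic $P$, every $R>I(P)$ and every $\epsilon>0$, there is an $i$ such that, for all sufficiently large $k$,
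$$\dim V_{i,k}\le2^{Rk^d},\qquad \operatorname{dist}\big(\sqrt{P_k},V_{i,k}\big)\le\epsilon .$$

Thus about $2^{k^dI(P)}$ real parameters describe $P_k$, and the possible parametrizations can be listed before any data are seen.

To learn from a single realization, we need distant blocks to resemble independent examples. Call an ergodic source *block mixing* if there are integers $g_k\ge k$ with $\log g_k=o(k^d)$, and numbers $\epsilon_k\to0$, such that the following holds. Every finite family of blocks $X_{g_kv+\Lambda_k}$, $v\in\mathbb Z^d$, can be coupled with independent blocks $Y_v\sim P_k$ so that
$$\Pr[X_{g_kv+\Lambda_k}\ne Y_v]\le\epsilon_k\quad\text{for each }v.$$
Both mixing conditions of Section 2 imply block mixing (Appendix D).

**Theorem 4 (sufficient sample size).** For each $\alpha\in(0,1)$ there is an estimator, not depending on the source, with the following property. Let $P$ be ergodic, and suppose that
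$$\alpha\liminf_{N\to\infty}\frac{\log N}{k^d}>I(P).\tag{2}$$
Then $\|\hat P-P_k\|\to0$

1. almost surely, from independent examples;
2. in probability, from a single realization, if $P$ is block mixing;
3. almost surely, from a single realization, if $P$ is weak Bernoulli or $\sum_n\beta_n(1/2)<\infty$.

Since $\alpha$ can be close to one, every exponent above $I(P)$ suffices. With independent examples, the only assumption is ergodicity.

**Theorem 5 (necessary sample size).** Fix either kind of training data and any estimator, possibly randomized. Let $\lambda=\liminf_N k^{-d}\log N$.

1. If $\lambda<R\le\log a$, the estimator is inconsistent for some block mixing source with $I(P)\le H(P)\le R$.
2. If $\lambda=0$, it is inconsistent for some quite weak Bernoulli source. For $d=1$, this source can be taken weak Bernoulli.

The lower bound is not confined to sources of small entropy. Attaching an independent i.i.d. component raises $H(P)$ as much as we wish and leaves $I(P)$ unchanged. It cannot help the learner, who could have simulated that component.

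**Corollary 6 (thresholds).** The following hold for both kinds of training data.

1. Let $0<R\le\log a$. For the class of block mixing sources with $I(P)\le R$, the sequence $k(N)$ is learnable if $\lambda>R$ and is not learnable if $\lambda<R$.
2. For the class of quite weak Bernoulli fields, $k(N)$ is learnable if and only if $k^d=O(\log N)$.
3. For the class of weak Bernoulli processes, $k(N)$ is learnable if and only if $k=O(\log N)$.

In parts 2 and 3, the estimator with $\alpha=1/2$ serves for all learnable sequences. Under the hypotheses of Theorem 2 it converges almost surely. The constant $1/(H(P)+\eta)$ in that theorem can therefore be replaced by any constant, once the empirical distribution is replaced by this estimator. For convergence in probability, Steif's rate assumption can also be dropped.

Several tools in the proofs come from elsewhere. Typical subspaces and their universal versions belong to quantum data compression [14, 15]. The description of $\sqrt{P_k}$ by local projections is familiar for Gibbs distributions [16], and the entropy difference in Appendix A is the relative entropy of coherence [17]. For uniform i.i.d. bits, our subspaces reduce to the low-degree polynomials of [18]. The estimator uses Yatracos' minimum distance method [19]. The lower bound uses sparse recoding at many scales, in the spirit of [20, 21], and passes from random to fixed sources as in [22]. The new steps are the dimension bound in terms of (1) for arbitrary ergodic sources, and the construction showing that it gives the right sample size. The proofs are given in the Appendices.

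## 4. Conclusions and Discussion

The entropy rate measures how many samples are needed to see most typical blocks. The bilateral information rate measures how many are needed to learn their probabilities. For the classical mixing sources the second rate is zero, so the entropy threshold is a limitation of the empirical distribution. Even for these sources, no prescribed subexponential sample size is enough for the whole class.

Two questions remain. We do not decide the boundary case $\lambda=R>0$ of Corollary 6. Also, our estimator searches a very large finite family, and we do not know whether its sample size can be attained, for all ergodic sources, in time polynomial in $N$.

## Appendix A

**Proof of Theorem 3**

*Step 1: the subspaces.* A *local model* consists of:

- integers $b,s\ge1$, which define $B=\Lambda_b$ and $\partial=\{-s,\dots,b+s-1\}^d\setminus B$;
- strictly positive rational distributions $q$ and $\gamma(\cdot\mid z)$ on $\mathcal A^B$, for $z\in\mathcal A^\partial$;
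- positive rationals $r,\delta$.

There are countably many local models, and $i$ enumerates them. Fix one, and let
$$T=\{t:t+(B\cup\partial)\subseteq\Lambda_k\}.$$
Then $|T|=k^d-o(k^d)$. If $T$ is empty, put $V_{i,k}=\{0\}$. Otherwise define
$$\phi_t(x)=-\log q(x_{t+B})-H\big(\gamma(\cdot\mid x_{t+\partial})\big),\qquad
G=\Big\{x\in\mathcal A^{\Lambda_k}:\sum_{t\in T}\phi_t(x)\le rb^d|T|\Big\}.$$

For $t\in T$, split $\mathbb R^{\mathcal A^{\Lambda_k}}$ into copies of $\mathbb R^{\mathcal A^B}$, one for each configuration $y$ on $\Lambda_k\setminus(t+B)$. Let $\Pi_t$ act on the copy indexed by $y$ as the orthogonal projection onto the unit vector $v_y=\sqrt{\gamma(\cdot\mid y_{t+\partial})}$. Put
$$K=\frac1{|T|}\sum_{t\in T}(\mathrm{Id}-\Pi_t),\qquad\text{so that }0\preceq K\preceq\mathrm{Id}.$$
Let $K_G$ be the principal submatrix of $K$ indexed by $G$. Define $V=V_{i,k}\subseteq\mathbb R^G$ to be the span of the eigenvectors of $K_G$ with eigenvalue at most $\delta$.

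*Step 2: two entropy inequalities.* A density matrix is a real positive semidefinite matrix of trace one. Write
$$S(\sigma)=-\operatorname{Tr}\sigma\log\sigma,\qquad D(\sigma\|\sigma')=\operatorname{Tr}\sigma(\log\sigma-\log\sigma').$$
We use that $D\ge0$, and Lindblad's theorem [23] that $D(\Phi\sigma\|\Phi\sigma')\le D(\sigma\|\sigma')$ for every completely positive trace-preserving map $\Phi$.

For $U\subseteq\Lambda_k$, let $\Phi_U$ set to zero the matrix entries $(x,x')$ with $x_U\ne x'_U$. These maps are completely positive and trace-preserving, and $\Phi_U\Phi_{U'}=\Phi_{U\cup U'}$. Since $\log\Phi_U\sigma$ is block diagonal,
$$c_U(\sigma):=S(\Phi_U\sigma)-S(\sigma)=D(\sigma\|\Phi_U\sigma).$$
Lindblad's theorem therefore gives
$$0\le c_U(\Phi_{U'}\sigma)\le c_U(\sigma).\tag{3}$$

Next, there is a constant $L\ge1$, depending only on $a,b,d$, such that
$$H(\operatorname{diag}\sigma)-S(\sigma)\ge H(v^2)-1-L\big(1-\langle v,\sigma v\rangle\big)\tag{4}$$
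for all density matrices $\sigma$ and unit vectors $v$ on $\mathbb R^{\mathcal A^B}$. Here $v^2$ is the coordinatewise square. Indeed, the function $H(v^2)-H(\operatorname{diag}\sigma)+S(\sigma)$ is continuous and bounded. It vanishes when $\langle v,\sigma v\rangle=1$, because then $\sigma=vv^{\mathsf T}$. On the compact set where it is at least 1, the quantity $1-\langle v,\sigma v\rangle$ is thus bounded away from zero. This proves (4). It will be important that $L$ does not depend on $s$.

*Step 3: the dimension.* Assume $V\neq\{0\}$, and let $\rho$ be the orthogonal projection onto $V$ divided by $\dim V$. Then
$$S(\rho)=\log\dim V,\qquad \operatorname{Tr}\rho K\le\delta,$$
and $\mu=\operatorname{diag}\rho$ is a probability distribution supported on $G$.

Let $t_1,\dots,t_m$ be the elements of $T$ in one residue class modulo $b$. The sets $U_j=t_j+B$ are disjoint. Since $H(\mu)=S(\Phi_{\Lambda_k}\rho)$, telescoping and (3) give
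$$H(\mu)-S(\rho)\ \ge\ \sum_{j=1}^m c_{U_j}\big(\Phi_{U_1\cup\dots\cup U_{j-1}}\rho\big)\ \ge\ \sum_{j=1}^m c_{U_j}\big(\Phi_{\Lambda_k\setminus U_j}\rho\big).\tag{5}$$

The matrix $\Phi_{\Lambda_k\setminus U_j}\rho$ is a direct sum $\bigoplus_y\mu(y)\rho_y$. Here $y$ ranges over configurations outside $U_j$, $\mu(y)$ is the marginal probability, and each $\rho_y$ is a density matrix. Applying (4) to $\rho_y$ and $v_y$,
$$\begin{aligned}
c_{U_j}\big(\Phi_{\Lambda_k\setminus U_j}\rho\big)&=\sum_y\mu(y)\big[H(\operatorname{diag}\rho_y)-S(\rho_y)\big]\\
&\ge \mathbb E_\mu H\big(\gamma(\cdot\mid x_{t_j+\partial})\big)-1-L\operatorname{Tr}\rho(\mathrm{Id}-\Pi_{t_j}).
\end{aligned}\tag{6}$$
Subadditivity of entropy and Gibbs' inequality give
$$H(\mu)\le\sum_{j=1}^m\mathbb E_\mu[-\log q(x_{U_j})]+(k^d-mb^d)\log a.\tag{7}$$
Combining (5)–(7),
$$\log\dim V\le\sum_{j=1}^m\Big[\mathbb E_\mu\phi_{t_j}+1+L\operatorname{Tr}\rho(\mathrm{Id}-\Pi_{t_j})\Big]+(k^d-mb^d)\log a.$$
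Average over the $b^d$ residue classes. As $\mu$ is supported on $G$ and $\operatorname{Tr}\rho K\le\delta$, we obtain
$$\log\dim V\le|T|\Big(r+\frac{1+L\delta}{b^d}\Big)+(k^d-|T|)\log a.\tag{8}$$

*Step 4: the choice of model.* Choose a rational $r$ with $I(P)<r<R$. Choose $b$ so large that
$$I(X_B;X_{B^c})<rb^d,\qquad r+2b^{-d}<R,$$
and then choose a positive rational $\delta\le1/L$. By (8), the required dimension bound holds for large $k$, whatever the choice of $s,q,\gamma$.

By martingale convergence, $H(X_B\mid X_\partial)\downarrow H(X_B\mid X_{B^c})$ as $s\to\infty$. Take $s$ large. Then take $q$ close to the law of $X_B$, and $\gamma$ close to its conditional law given $X_\partial$. In this way we can ensure that
$$\kappa:=\mathbb E[-\log\gamma(X_B\mid X_\partial)]-H(X_B\mid X_{B^c})<\delta\epsilon^2/4,
\qquad \mathbb E\phi_t(X)<rb^d.$$
The second inequality holds because $\mathbb E\phi_t(X)$ is close to $I(X_B;X_\partial)\le I(X_B;X_{B^c})$. The mean ergodic theorem now gives $P_k(G)\to1$.

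Put $\psi=\sqrt{P_k}$. Fix $t\in T$, let $Y=X_{\Lambda_k\setminus(t+B)}$, and let $p_Y$ be the conditional law of $X_{t+B}$ given $Y$. For distributions $p,p'$, Jensen's inequality gives
$$1-\langle\sqrt p,\sqrt{p'}\rangle^2\le-2\ln\langle\sqrt p,\sqrt{p'}\rangle\le D(p\|p').$$
Hence
$$\begin{aligned}
\langle\psi,(\mathrm{Id}-\Pi_t)\psi\rangle&=\mathbb E\big[1-\langle\sqrt{p_Y},v_Y\rangle^2\big]\\
&\le\mathbb E[-\log\gamma(X_B\mid X_\partial)]-H(X_{t+B}\mid Y)\le\kappa .
\end{aligned}$$
Thus $\langle\psi,K\psi\rangle\le\kappa$. The vector $\psi_G=\psi\mathbf 1_G$ satisfies $|\psi-\psi_G|_2\to0$, so $\langle\psi_G,K\psi_G\rangle\le\kappa+o(1)$. By the definition of $V$,
$$\operatorname{dist}(\psi_G,V)^2\le(\kappa+o(1))/\delta.$$
Therefore $\operatorname{dist}(\psi,V)\le\epsilon$ for large $k$. ∎

## Appendix B

**Proof of Theorem 4**

*The estimator.* Let $V$ be the sum of those spaces among $V_{1,k},\dots,V_{k,k}$ that have dimension at most $N^\alpha$. If $V=\{0\}$, output any distribution. Otherwise take a $1/k$-net of the unit sphere of $V$ with at most $(3k)^{kN^\alpha}$ points. Let $\mathcal Q$ consist of the distributions $u^2$, for $u$ in the net, and put
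$$\mathcal E=\big\{\{x:Q(x)>Q'(x)\}:Q,Q'\in\mathcal Q\big\}.$$
Let $\bar P$ be the empirical distribution of the examples, or of the sliding blocks. Output a $\hat P\in\mathcal Q$ that minimizes $\max_{E\in\mathcal E}|\hat P(E)-\bar P(E)|$.

Write $\Delta=\max_{E\in\mathcal E}|\bar P(E)-P_k(E)|$. For $Q\in\mathcal Q$, the distance $\|\hat P-Q\|$ is attained on $\mathcal E$, so it is at most $2\max_{E\in\mathcal E}|Q(E)-\bar P(E)|$. Consequently,
$$\|\hat P-P_k\|\le3\min_{Q\in\mathcal Q}\|Q-P_k\|+2\Delta.\tag{9}$$

By (2), there is an $R>I(P)$ with $2^{Rk^d}\le N^\alpha$ for large $N$. Theorem 3, applied with every $\epsilon>0$, shows that $\operatorname{dist}(\sqrt{P_k},V)\to0$. For unit vectors, Cauchy–Schwarz gives $\|u^2-\psi^2\|\le|u-\psi|_2$. The minimum in (9) therefore tends to zero.

It remains to bound $\Delta$. Condition (2) implies $k^d=O(\log N)$, so
$$\ln(2|\mathcal E|)\le N^{\alpha+o(1)}.\tag{10}$$

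*Part 1.* Hoeffding's inequality gives $\Pr[\Delta>u]\le2|\mathcal E|e^{-2Nu^2}$. By (10), this is summable in $N$ for every $u>0$.

*Part 2.* Split the positions $t\in\Lambda_{n-k+1}$ into residue classes modulo $g=g_k$. Since $\log g=o(\log N)$, every class has at least
$$m=\lfloor(n-k+1)/g\rfloor^d=N^{1-o(1)}$$
elements. The distribution $\bar P$ is a convex combination of the empirical distributions of the classes. Couple each class with independent examples, and apply the bound on the expected maximum that follows from Hoeffding's lemma. This yields
$$\mathbb E\Delta\le\epsilon_k+\sqrt{\ln(2|\mathcal E|)/(2m)}\to0.$$

*Part 3.* Write $\xi_t=X_{t+\Lambda_k}$. Below we choose a spacing $g=O(k)$ and $\sigma$-fields $\mathcal F_t$. Along each residue class modulo $g$, in lexicographic order, the $\mathcal F_t$ will increase, and the earlier blocks of the class will be $\mathcal F_t$-measurable. For each $E$, the variables
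$$\mathbf 1\{\xi_t\in E\}-\Pr[\xi_t\in E\mid\mathcal F_t]$$
are then martingale differences along each class. By Azuma's inequality, the probability that some class average, for some $E\in\mathcal E$, exceeds $u$ in absolute value is at most $2g^d|\mathcal E|e^{-mu^2/2}$. This is summable in $N$. Hence, almost surely,
$$\Delta\le o(1)+\frac1{|\Lambda_{n-k+1}|}\sum_{t\in\Lambda_{n-k+1}}\zeta_{k,t},
\qquad \zeta_{k,t}=\|\operatorname{Law}(\xi_t\mid\mathcal F_t)-P_k\|.\tag{11}$$

Suppose that $P$ is weak Bernoulli. Fix $g_0$, and take $g=k+g_0$ and $\mathcal F_t=\sigma(X_s:s<t-g_0)$. Then
$$\zeta_{k,t}\le\|\operatorname{Law}(X_{\ge t}\mid\mathcal F_t)-\operatorname{Law}(X_{\ge t})\|.$$
The right side is stationary in $t$, does not depend on $k$, and has mean $\beta(g_0)$. The ergodic theorem gives $\limsup\Delta\le\beta(g_0)$ almost surely. Now let $g_0\to\infty$.

Suppose instead that $\sum_n\beta_n(1/2)<\infty$. Take $g=4k$, and let $\mathcal F_t$ be generated by the blocks $\xi_{t+gv}$ with $v$ lexicographically negative. These lie outside $t+[-2k,2k]^d$, so $\zeta_{k,t}$ is stationary in $t$ with mean at most $\beta_{2k}(1/2)$. Wiener's maximal ergodic inequality [24] gives
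$$\Pr\Big[\sup_{l\ge1}\,l^{-d}\sum_{t\in\Lambda_l}\zeta_{k,t}>u\Big]\le C_d\,\beta_{2k}(1/2)/u,$$
where $C_d$ depends only on $d$. This is summable in $k$, so the average in (11) tends to zero almost surely. ∎

## Appendix C

**Proof of Theorem 5**

We start from an i.i.d. field and insert short check words at infinitely many scales. Each check word is an unknown function of a window next to it. The training data reveal this function on too few windows to cover the typical set.

*Step 1: parameters.* We choose $h,\eta,\delta>0$, and a subsequence $N_j$ with $k_j=k(N_j)$ and window sizes $w_j$, such that
$$\sqrt{k_j}\le w_j\le(1-\delta)k_j,\qquad \log N_j\le(h-2\eta)w_j^d.\tag{12}$$

- For part 1, put $h=R-\eta$, with $\eta,\delta$ so small that $\lambda<(h-2\eta)(1-\delta)^d$. Along a subsequence attaining $\lambda$, take $w_j=\lfloor(1-\delta)k_j\rfloor$.
- For part 2, put $h=1$, $\eta=1/4$ and $\delta=1/2$. Along a subsequence attaining $\lambda=0$, take $w_j=\lceil\max\{\sqrt{k_j},(2\log N_j)^{1/d}\}\rceil$. Then $w_j/k_j\to0$, and by thinning we may assume $\sum_j(w_j/k_j)^d<1/2$.

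Put $\ell_j=\lceil2d\log k_j\rceil=o(w_j^d)$, $\tau_j=\ell_jk_j^{-d}$ and $\tau=\sum_j\tau_j$. Thin the subsequence further, so that (12) and $\ell_j<w_j^d$ hold for all $j$, both $k_j$ and $w_j$ at least double at each step, and
$$\tau\le\tfrac18,\qquad h_2(4\tau)+4\tau\log a\le\eta,\qquad N_jk_j^d\sum_{i>j}\tau_i\to0.\tag{13}$$
Here $h_2$ is the binary entropy function.

*Step 2: the sources.* Let $C_j$ consist of the last $\ell_j$ sites of $\Lambda_{w_j}$ in lexicographic order, and let $W_j=\Lambda_{w_j}\setminus C_j$. Fix a sequence $F$ of functions $F_j:\mathcal A^{W_j}\to\mathcal A^{C_j}$.

Let $Z$ be an i.i.d. field with entropy $h$ per site. Independently for each $j$ and each site $c$, give $c$ a *mark of stage $j$* with probability $k_j^{-d}$. The *window* of this mark is $c+\Lambda_{w_j}$.

Put $X^0=Z$. If $t\in c+C_j$ for some $c$ marked at stage $j$, take the lexicographically first such $c$ and set
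$$X^j_t=F_j\big(X^{j-1}_{c+W_j}\big)_{t-c}.$$
Otherwise set $X^j_t=X^{j-1}_t$.

A given site is overwritten at stage $j$ with probability at most $\tau_j$. By Borel–Cantelli, $X=\lim_jX^j$ exists. Its law $P^F$ is stationary and ergodic, since $X$ is a shift-equivariant function of an i.i.d. field. Also $\Pr[X_0\ne Z_0]\le\tau$, so Fano's inequality gives
$$H(P^F)\le h+H(X_0\mid Z_0)\le h+\eta.\tag{14}$$
Note that $X_t^j$ depends only on $Z$ and on marks of stages at most $j$, within sup-distance $\sum_{i\le j}w_i\le2w_j$ of $t$.

*Step 3: the error at one scale.* Choose the functions $F_j$ independently and uniformly at random. Fix a large $j$, and omit the index $j$ from $N,k,w,\ell,W,C$.

The training data contain at most $Nk^d$ symbols. By (13), replacing $X$ with $X^j$ changes the data with probability $o(1)$. Let $\hat P'$ be the output of the estimator on the modified data.

Each observed symbol of $X^j$ uses at most one value of $F_j$. Let $\mathcal D\subseteq\mathcal A^W$ be the set of arguments used, so that $|\mathcal D|\le Nk^d$. This set is determined by the training copies of $Z$, their marks, and $F_1,\dots,F_{j-1}$. Define
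$$E=\big\{x\in\mathcal A^{\Lambda_k}:\ x_{c+W}\notin\mathcal D\text{ and }x_{c+C}=F_j(x_{c+W})\text{ for some }c\in\Lambda_{k-w+1}\big\}.$$
Condition on the variables that determine $\mathcal D$, on $F_j|_{\mathcal D}$, and on the estimator's own randomness. Then $\hat P'$ is fixed, while the other values of $F_j$ remain uniform. Therefore
$$\mathbb E\hat P'(E)\le k^da^{-\ell}\le k^{-d}.\tag{15}$$

Now fix $F$ and $\mathcal D$, and generate a fresh copy of the field. By (12) and (13), the number of words within Hamming distance $4\tau|W|$ of $\mathcal D$ is at most
$$Nk^d\,2^{\eta|W|}\le2^{(h-\eta+o(1))|W|}.$$
For any fixed $c$, the AEP for i.i.d. symbols shows that $Z_{c+W}$ is one of these words with probability $o(1)$, uniformly in $\mathcal D$. By Markov's inequality, $X^{j-1}_{c+W}$ and $Z_{c+W}$ differ at more than $4\tau|W|$ sites with probability at most $1/4$. Thus, for large $j$,
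$$\Pr[X^{j-1}_{c+W}\notin\mathcal D]\ge1/2.\tag{16}$$

For $c\in\Lambda_{k-w+1}$, let $M_c$ be the event that $c$ is the only site of $(-k,k)^d$ marked at stage $j$. These events are disjoint and independent of $X^{j-1}$. Their total probability is at least
$$(k-w+1)^dk^{-d}(1-k^{-d})^{(2k)^d}\ge\delta^d4^{-2^d}=:2c_0 .$$
On $M_c$, stage $j$ overwrites only the sites $c+C$ within $\Lambda_k$. If the event in (16) also occurs, then $X^j_{\Lambda_k}\in E$. Later stages alter $\Lambda_k$ with probability $o(1)$, so $P^F_k(E)\ge c_0-o(1)$, uniformly in $F$ and $\mathcal D$.

Let $e_j(F)$ be the expected error $\|\hat P-P^F_{k_j}\|$ at sample size $N_j$ under $P^F$. The last bound and (15) give $\mathbb E_Fe_j(F)\ge c_0-o(1)$. Since $e_j\le1$, the reverse Fatou lemma gives
$$\mathbb E_F\limsup_je_j(F)\ge c_0.$$
Hence the estimator is inconsistent for $P^F$, for some fixed $F$. It remains to check that every $P^F$ belongs to the required class.

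*Step 4: the class in part 1.* By (14), $I(P^F)\le H(P^F)\le R$. Given $k$, let $J$ be the last stage with $k_J\le k^{4d}$, or $J=0$ if there is none. Since $\tau_j=O(k_j^{-1/2})$ and the $k_j$ at least double,
$$\Pr[X_{\Lambda_k}\ne X^J_{\Lambda_k}]\le k^d\sum_{j>J}\tau_j=O(k^{-d}).$$
The $k$-blocks of $X^J$ at spacing $g_k=k+4k^{4d}$ are independent, and their common law is within $O(k^{-d})$ of $P^F_k$. Coupling each of them separately with a block of law $P_k^F$ proves block mixing.

*Step 5: the class in part 2.* Fix $\epsilon\in(0,1)$. For large $n$, let $J$ be the last stage with $w_J\le\epsilon n/8$. Delete all marks of later stages whose windows meet $[-n,n]^d$, and call the resulting field $\tilde X$. The probability that any mark is deleted is at most
$$p_n=\sum_{j>J}(2n+w_j)^dk_j^{-d}\le(1+16/\epsilon)^d\sum_{j>J}(w_j/k_j)^d\to0.$$
Inside $[-n,n]^d$ we have $\tilde X=X^J$. Outside this cube, $\tilde X$ is a function of $X^J$ outside the cube and of the remaining later marks. Each symbol of $X^J$ depends only on variables within distance $\epsilon n/4$. The restrictions of $\tilde X$ to $[-(1-\epsilon)n,(1-\epsilon)n]^d$ and to the complement of $[-n,n]^d$ are therefore independent. It follows that $\beta_n(\epsilon)\le3p_n\to0$.

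Finally, let $d=1$, and let $\omega_t$ consist of $Z_t$ and all the marks at $t$. Since $W_j$ precedes $C_j$, the past $X_{\le0}$ is a function of $\omega_{\le0}$. Call $u$ a *cut* if no window contains both $u$ and $u+1$. At a cut, $X_{>u}$ is obtained by running the construction on $\omega_{>u}$ alone. A site is a cut with probability at least $1-\sum_jw_j/k_j>1/2$. By ergodicity, there are almost surely infinitely many positive cuts.

Let $\omega'$ agree with $\omega$ at positive sites and be an independent copy elsewhere, and let $X'$ be the resulting process. Then $X'$ has the law of $X$ and is independent of $X_{\le0}$. By Borel–Cantelli, only finitely many windows of $\omega$ or $\omega'$ contain both 0 and 1. All sufficiently large cuts of $\omega$ are thus also cuts of $\omega'$, and $X$ and $X'$ agree after a common positive cut. Hence
$$\beta(g)\le\Pr[X_{>g}\ne X'_{>g}]\to0,$$
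and $P^F$ is weak Bernoulli. ∎

## Appendix D

**Proof of Corollary 6**

Part 1 follows from Theorem 4, with $\alpha$ close to one, and Theorem 5. The negative statements in parts 2 and 3 follow from Theorem 5, since $k^d=O(\log N)$ is equivalent to $\lambda>0$. For the positive statements, it suffices to show that the sources in question are block mixing and have $I(P)=0$.

A weak Bernoulli source is quite weak Bernoulli. Let $U,M,V$ be its restrictions to a left half-line, an interval and a right half-line, separated by gaps of at least $g$ sites. Their joint law is within $2\beta(g)$ of $P_U\times P_M\times P_V$, and $P_{UV}$ is within $\beta(g)$ of $P_U\times P_V$. Hence $\beta(M;(U,V))\le3\beta(g)$.

Now let $P$ be quite weak Bernoulli. It is mixing, and so ergodic. Put $\Lambda=[-n,n]^d$ and $\Lambda'=[-(1-\epsilon)n,(1-\epsilon)n]^d$. For distributions on a finite set $\Omega$, we have $|H(\mu)-H(\nu)|\le\|\mu-\nu\|\log|\Omega|+1$. Applying this to the law of $X_{\Lambda'}$ and its conditional law given $X_{\Lambda^c}$ gives
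$$I(X_\Lambda;X_{\Lambda^c})\le|\Lambda\setminus\Lambda'|\log a+\beta_n(\epsilon)|\Lambda'|\log a+1.$$
Divide by $|\Lambda|$, let $n\to\infty$, and then let $\epsilon\to0$. This shows that $I(P)=0$.

For block mixing we use Berbee's sequential coupling [25]. Take $g_k=4k$, and list the given blocks as $\xi_1,\dots,\xi_m$. Using fresh randomness for each $i$, generate $Y_i$ from $\xi_1,\dots,\xi_i$ by a maximal coupling of $\operatorname{Law}(\xi_i\mid\xi_{<i})$ with $P_k$. Given $(\xi_{<i},Y_{<i})$, the block $Y_i$ has law $P_k$, so the $Y_i$ are independent. Moreover,
$$\Pr[Y_i\ne\xi_i]=\beta(\xi_i;\xi_{<i})\le\beta_{2k}(1/2)\to0.\qquad∎$$
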